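# HOW WIDE CAN SPURIOUS ENTROPY MINIMA BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper bounds the width of spurious entropy minima in blind source separation, assuming only independent sources of unit variance and finite total negentropy $\mathcal J$. Among the mixtures whose coefficients are all bounded away from zero, those with entropy at least $t$ below its supremum have measure $O(e^{\varepsilon\mathcal J-2t})$ for every $\varepsilon>0$, uniformly over the source distributions. The exponent 2 is optimal, whereas the minimum at a true source can have width of order $e^{-t}$. For two sources, we also show that the supremum of the entropy exceeds its mean over the mixing angle by at most $\log(1+J)+O(1)$, where $J$ is the negentropy of either source. This is attained by multimodal sources for which high entropy barriers separate most starting angles from both sources.

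## 1. INTRODUCTION

Pham, Vrins and Verleysen [1, 2] proved that the output entropy in blind source separation (BSS) has spurious local minima for strongly multimodal sources. For fixed mode locations and vanishing mode width, they found a plateau pierced by finitely many thin wells [1, Lemmas 2 and 3]. We ask how much of this picture holds for *all* sources. Must the entropy be near its maximum at most angles? Could many overlapping modes produce a spurious well as wide and as deep as that of a true source?

We use the model of [1]. The sources $S_1,\dots,S_K$ are independent and centered, with unit variance and densities $f_i$. The deflation approach minimizes the entropy $H(\mathbf w^{\rm T}\mathbf S)$ under $\|\mathbf w\|=1$. The negentropy is $J(Y)=\frac12\log[2\pi e\,{\rm var}(Y)]-H(Y)$. Throughout, $J_i=J(S_i)$ is assumed finite and $\mathcal J=\sum_iJ_i$. The Shannon–Stam inequality [3] gives $0\le J(\mathbf w^{\rm T}\mathbf S)\le\max_iJ_i$. We call
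$$\Delta(\mathbf w)=\sup_{\|\mathbf v\|=1}H(\mathbf v^{\rm T}\mathbf S)-H(\mathbf w^{\rm T}\mathbf S)$$
the *depth* of $\mathbf w$. Widths refer to the sets $\{\Delta\ge t\}$, not to basins of attraction.

For $K=2$, let $Z_\theta=\cos\theta\,S_1+\sin\theta\,S_2$, with density $p_\theta$ and depth $\Delta(\theta)$. Our main result (Theorem 3) is
$$\int_0^\pi e^{2\Delta(\theta)}|\sin2\theta|\,d\theta\le C_\varepsilon\,e^{\varepsilon\mathcal J}\qquad\text{for every }\varepsilon>0 .$$
Thus a weighted harmonic mean of the entropy power $e^{2H(Z_\theta)}$ is within a subexponential factor of its supremum.

We know of no distribution-free width bound in the BSS literature. Concavity cannot supply one, as it fails even for identically distributed log-concave sources [4]. The closest results come from other fields.

- Kaufman's averaging over projections [5] and the aligned image sets of Davoodi and Jafar [6] count pairs of points with nearly equal projections. They do not use independence and lead to the exponent 1, which cannot be improved without it.
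- Demeter and Wang [7] and Demeter and O'Regan [8] proved incidence bounds of the strength needed for the exponent 2. These concern discretized product-like sets satisfying non-concentration conditions with prescribed exponents. Our result concerns the exact Shannon entropy and has no such hypothesis.

Section 2 uses maximal functions to obtain the exponent 1 with the optimal prefactor, and constructs the barriers. Section 3 uses a theorem of Wang and Wu [9] to reach the exponent 2, for any $K$. Below, $h$ is discrete entropy, $|\cdot|$ is also Lebesgue measure, and $C,c$ are positive constants depending only on their subscripts.

## 2. THE MAXIMAL FUNCTION APPROACH

We shall use two consequences of Jensen's inequality. First, let $F$ be a positive random function such that $\int F\,dm\le B$, where $m$ is a measure and $\log B$ is integrable. Since $\exp{\rm E}\log(F/B)\le{\rm E}(F/B)$,
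$$\log\int\exp[{\rm E}\log F(\theta)]\,dm(\theta)\le{\rm E}\log B. \tag{1}$$
Second, let $\omega(z)=1/[\pi(1+z^2)]$ and let $Z$ be centered, with unit variance and finite entropy. Then ${\rm E}\log[1/\omega(Z)]\le\log2\pi$, so for any function $\varphi\ge1$,
$${\rm E}\log\varphi(Z)\le-H(Z)+\log\int\varphi\,\omega+\log 2\pi. \tag{2}$$
Let $Mg(z)=\sup_{r>0}(2r)^{-1}\int_{z-r}^{z+r}g$.

**Lemma 1** *For any density $g$ and $0<\alpha\le1/2$,*
$$\int(1+Mg)^{1-\alpha}\omega\le C/\alpha. \tag{3}$$
*If $Z$ is as above and has density $p$, then*
$${\rm E}\log[1+Mp(Z)]\le J(Z)+\log[2+J(Z)]+C. \tag{4}$$

*Proof.* The Hardy–Littlewood inequality $|\{Mg>t\}|\le3/t$ bounds the integral in (3) by $2+\int_1^\infty t^{-1-\alpha}dt$. For (4), apply (2) and (3) to $\varphi=(1+Mp)^{1-\alpha}$ with $\alpha=1/[2+J(Z)]$, and divide by $1-\alpha$. ∎

**Theorem 1** *For $K=2$,*
$$\int_0^\pi e^{\Delta(\theta)}|\cos\theta|\,d\theta\le C(1+J_1),\qquad \frac1\pi\int_0^\pi\Delta(\theta)\,d\theta\le\log(1+\min_iJ_i)+C .$$

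*Proof.* For $x\in\mathbb R^2$ put $F_x(\theta)=p_\theta(x_1\cos\theta+x_2\sin\theta)$, so that ${\rm E}\log F_{\mathbf S}(\theta)=-H(Z_\theta)$. The convolution formula and the substitution $u=\tan\theta$ give
$$\int_0^\pi F_x(\theta)|\cos\theta|\,d\theta=\int f_2(y)\int\frac{f_1(x_1+u(x_2-y))}{1+u^2}\,du\,dy. \tag{5}$$
Fix $\theta_0\in[0,\pi)$, $\theta_0\neq\pi/2$, with cosine $c_0$ and sine $s_0$. Let $g$ be the density of $c_0S_1$, and put $z=c_0x_1+s_0x_2$ and $d=x_2-y$. For $R\ge1$, the event $|S_1-x_1|\le R|d|$ implies $|c_0S_1-(z-s_0y)|\le2R|d|$. Hence, for $d\ne0$,
$$\int_{-R}^Rf_1(x_1+ud)\,du\le4R\min\{Mf_1(x_1),\,Mg(z-s_0y)\}.$$
Summing over dyadic $R$, we see that (5) is at most $C[1+Mf_1(x_1)]^\alpha\varphi(z)$, where
$$\varphi(z)=\int[1+Mg(z-s_0y)]^{1-\alpha}f_2(y)\,dy,\qquad\alpha=\frac1{2+J_1}.$$
Applying (3) to the translates of $g$ yields $\int\varphi\omega\le C/\alpha$. By (4), $\alpha{\rm E}\log[1+Mf_1(S_1)]\le C$. Thus (1) and (2) give
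$$\int_0^\pi e^{-H(Z_\theta)}|\cos\theta|\,d\theta\le C(2+J_1)e^{-H(Z_{\theta_0})}.$$
Excluding $\theta_0=\pi/2$ does not change the supremum of the entropy, because $H(Z_\theta)\ge H(S_2)+\log|\sin\theta|$. This proves the first inequality. The second follows from Jensen's inequality and symmetry. ∎

In the limit studied in [1], the entropy only jumps downward from its plateau. One might therefore expect the logarithm in Theorem 1 to be unnecessary. In fact the entropy can have peaks of exactly this height.

**Theorem 2** *Let $\Theta$ be a finite set of angles whose tangents are ratios of odd integers. For every $n\ge n_0(\Theta)$, there are two sources, each a finite mixture of normal densities of variance $\sigma^2$, with $J_1=n\log2+O(1)$ and $\log(1/\sigma)=O(n\log n)$, such that*
$$J(Z_\theta)\le C-\log|\cos\theta|\quad(\theta\in\Theta),\qquad\int_0^\pi e^{-J(Z_\theta)/2}d\theta\le\frac C{\sqrt n}.$$

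The qualitative phenomenon is familiar from the four-corner Cantor set, which projects onto an interval in some directions and onto a null set in almost all. Our construction is a product form of Venetian blinds [10], analyzed by a recursion like that of Peres and Solomyak [11]. We first reduce to discrete entropy.

**Lemma 2** *Let $U_1,U_2$ take finitely many values, and let $V$ be standard normal and independent of them. Put $Y_\theta=\cos\theta\,U_1+\sin\theta\,U_2+V$ and $W=U_1+\tan\theta\,U_2$. Then*
$$h(\lfloor W\rfloor)+\log|\cos\theta|-C\le H(Y_\theta)\le h(\lfloor W\rfloor)+C .$$

*Proof.* With $N=\lfloor W\rfloor$, we have $H(Y_\theta)=h(N)+H(Y_\theta|N)-h(N|Y_\theta)$. The middle term lies between $H(V)$ and $\frac12\log4\pi e$. The last term is at most the entropy of the integer $N-\lfloor Y_\theta/\cos\theta\rfloor$. This integer is bounded in modulus by $1+|V/\cos\theta|$, so its entropy is at most $C-\log|\cos\theta|$. ∎

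*Proof of Theorem 2.* Choose an odd $q>0$ such that $q\tan\theta$ is an odd integer for all $\theta\in\Theta$. Put $T=2n^8$ and $b_k=(q+\xi_k)T^k$, where $\xi_k\in[0,n^{-4}]$ will be chosen later. Let
$$U_1=\sum_{k=0}^{n-1}d_kT^k,\qquad U_2=\sum_{k=0}^{n-1}e_kb_k,$$
with independent uniform digits $d_k\in\{0,2,\dots,T-2\}$ and $e_k\in\{0,1\}$. There are $T^n$ equally likely digit strings.

For large $n$, ${\rm var}(U_2)<{\rm var}(U_1)\sim T^{2n}/12$. Add to $U_2$ an independent two-valued variable $U'$ that equalizes the variances. This changes each output entropy by at most $\log2$. The sources are the standardized versions of $U_1+V_1$ and $U_2+U'+V_2$, with independent standard normal $V_i$. Then $\log(1/\sigma)=n\log T+O(1)$ and
$$J(Z_\theta)=n\log T-H(Y_\theta)+O(1). \tag{6}$$
Lemma 2 at $\theta=0$ gives the value of $J_1$. Write $u=\tan\theta$.

*Angles in $\Theta$.* With probability $P\ge1-Cn^{-2}$, all $d_k$ lie in $[n^5,T-n^5]$. For $k\ge1$,
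$$T^{-k}\Big(\lfloor W\rfloor-u\sum_{j>k}e_jb_j\Big)=\text{even integer}+e_kqu+\frac{d_{k-1}}T+O_\Theta(n^{-4}).$$
On that event, the integer part of the left side has the parity of $e_k$. So $\lfloor W\rfloor$ determines $e_{n-1},\dots,e_1$ in turn, and together with $e_0$ it determines $U_1$. Hence $h(\lfloor W\rfloor)\ge P\log(PT^n/2)\ge n\log T-C$. Lemma 2 and (6) give the first inequality.

*Typical angles.* Take the $\xi_k$ independent and uniform, and fix $1/n\le|u|\le n$. Define
$$A_k=\{x\in\mathbb R:\lfloor x/T^k\rfloor\text{ is even}\},\qquad\Pi_k=\bigcap_{j<k}A_j+u\Big\{\sum_{j<k}e_jb_j:e_j\in\{0,1\}\Big\}.$$
For $k\geq 1$, the set $\Pi_k$ has period $2T^{k-1}$. Let $m_k$ be its density, that is, the fraction of a period which it covers. Since $[W,W+1)\subset\Pi_n\cap[-T^n,2T^n]$, the variable $\lfloor W\rfloor$ takes at most $6T^nm_n$ values. Lemma 2 and (6) then give $e^{-J(Z_\theta)}\le Cm_n$.

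We have $|u|(\sum_{j<k}b_j+\xi_kT^k)\le2n^{-3}T^k$. So, apart from a set of density $Cn^{-3}$, the set $\Pi_{k+1}$ lies in the union of
$$\Pi_k\cap A_k\qquad\text{and}\qquad(\Pi_k+ub_k)\cap(A_k+quT^k).$$
Each of these has density $m_k/2$.

Let $\kappa$ be the distance from $qu$ to the odd integers. In each period, $A_k\cap(A_k+quT^k)$ is an interval of length $\kappa T^k$. The two sets above therefore overlap in density at least $\kappa m'/2-1/T$, where $m'$ is the density of $\Pi_k\cap(\Pi_k+ub_k)$. Given $\xi_0,\dots,\xi_{k-1}$, the shift $ub_k$ is uniform on an interval covering at least $n^3$ periods of $\Pi_k$. Thus $m'$ has conditional mean at least $(1-n^{-3})m_k^2$, and for large $n$,
$${\rm E}m_{k+1}\le\phi({\rm E}m_k)+n^{-2},\qquad\phi(m)=m-\kappa m^2/2 .$$
The map $\phi$ is increasing and 1-Lipschitz on $[0,1]$, and $1/\phi(m)\ge1/m+\kappa/2$. Hence ${\rm E}m_n\le3/(n\kappa)$.

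As a function of $u$, $\kappa^{-1/2}$ has period 2 and mean 2. The excluded angles have measure at most $4/n$, and $J\ge0$ there. So the expectation over $\xi$ of $\int_0^\pi e^{-J(Z_\theta)/2}d\theta$ is at most $C/\sqrt n$, and some choice of $\xi$ achieves this bound. ∎

If $\pi/4\in\Theta$, the mean depth is at least $\log n-C$ by Jensen's inequality. Both bounds of Theorem 1 are therefore sharp up to the constant. Normal modes of width $\sigma$ force $J_1\le\log(1/\sigma)$, so the mean depth for such sources is at most $\log\log(e/\sigma)+C$. The example attains this to first order.

For instance, let $\Theta$ consist of the angles with tangents $\pm k$ and $\pm1/k$, with $k$ odd. For all starting angles outside a set of measure $C(1/k+e^{-s/2})$, every continuous path to a source must at some point *raise* the entropy by at least $\log(n/k)-s-C$.

## 3. THE INCIDENCE APPROACH

Here we regard a source value $x$ as the line $\ell_x=\{(u,x_1+ux_2):u\in\mathbb R\}$. The output density is large where many lines meet. The tool is the following two-ends Furstenberg estimate, which builds on [12, 13]. It is [9, Theorem 1.5] with $t=1$, $\varepsilon_1=\eta$, $\varepsilon_2=\eta^2$ and $\varepsilon=\eta/2$, after a fixed dilation and passage to a $\delta$-separated subfamily.

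**Lemma 3 (Wang and Wu)** *Let $A\ge1$, $0<\eta<1$ and $0<\delta\le1$. Let $\mathcal L$ be a family of lines $z=a+bu$ with $(a,b)\in[-A,A]^2$, such that each disc of radius $r\ge\delta$ contains at most $Ar/\delta$ of the points $(a,b)$. For $\ell\in\mathcal L$, let $Y(\ell)\subset[-A,A]^2$ be a union of $\delta$-discs centered on $\ell$, of area at least $\lambda\delta$. Assume that no disc of radius $\delta^\eta$ contains more than a fraction $A\delta^{\eta^2}$ of any $Y(\ell)$. Then*
$$\Big|\bigcup_{\ell}Y(\ell)\Big|\ge c_{A,\eta}\,\delta^{\eta}\lambda^{3/2}\,\delta\,\#\mathcal L .$$

Let $L\ge2$ and $D\ge1$. Call $(g_1,g_2)$ an *$(L,D)$-pair* if $0\le g_i\le L$, $\int g_i\le1$, and
$$Q_1(r)Q_2(r)\le Dr\quad\text{for all }r>0,\qquad\text{where } Q_i(r)=\sup_a\int_a^{a+r}g_i .$$
Let $\nu$ be the measure with density $g_1(x_1)g_2(x_2)$, and $P_u$ the density of its image under $x\mapsto x_1+ux_2$.

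The next lemma is a variant for measures of the bounds in [7] and [8, Theorem 1.5]. The rescaling in its proof follows the same idea as [8].

**Lemma 4** *For an $(L,D)$-pair supported in $[-1,1]$ and any $\varepsilon>0$,*
$$\int_1^2\!\!\int P_u(z)^3\,dz\,du\le C_\varepsilon L^\varepsilon D^2 .$$

*Proof. Step 1: parallelograms.* For $u_0\in[1,2]$ and $0<\rho\le1$, let
$$\Omega=\{x:|x_1+u_0x_2-a|\le\rho r,\ |x_2-b|\le r\}.$$
Integrating in the two possible orders gives $\nu(\Omega)\le Q_1(2\rho r)Q_2(6r)$ and $\nu(\Omega)\le Q_1(6r)Q_2(2\rho r)$. Their geometric mean yields
$$\nu(\Omega)\le4D\sqrt\rho\;r. \tag{7}$$
The factor $\sqrt\rho$ is the gain due to independence.

*Step 2: lines meeting a set often.* Let $\delta<1$ be a power of 2, and let $\Gamma$ be a finite union of closed squares of the $\delta$-grid. Let $R_x$ be the union of the dyadic $\delta$-intervals in $[1,2)$ above which $\ell_x$ meets $\Gamma$. We claim that for $\lambda>0$ and $0<\eta<1$,
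$$\nu\{x:|R_x|\ge\lambda\}\le C_\eta\delta^{-2\eta}D|\Gamma|\lambda^{-3/2}. \tag{8}$$

For each such $x\in[-1,1]^2$, choose a dyadic interval $I_x=[u_0,u_0+\rho)\subset[1,2)$ with $\rho\ge\delta$ which maximizes $|R_x\cap I|/|I|^\eta$. Then, for every dyadic $I\subset I_x$ of length at least $\delta$,
$$|R_x\cap I_x|\ge\lambda\rho^\eta,\qquad|R_x\cap I|\le(|I|/\rho)^\eta|R_x\cap I_x|. \tag{9}$$
Define $z_0\in\rho\mathbb Z$ by $x_1+u_0x_2\in[z_0,z_0+\rho)$. Consider the class $X$ of points sharing given values of $\rho,u_0,z_0$.

Move $(u_0,z_0)$ to the origin, dilate by $1/\rho$, and put $\delta'=\delta/\rho$. The line $\ell_x$ now has parameters
$$\Phi(x)=\big((x_1+u_0x_2-z_0)/\rho,\ x_2\big)\in[-1,1]^2 .$$
Choose a maximal set $\mathcal L\subset\Phi(X)$ having at most $r/\delta'$ points in each dyadic square of side $r\ge\delta'$. The squares where equality holds cover $\Phi(X)$, and the maximal ones are disjoint. Applying (7) to each gives
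$$\nu(X)\le4D\sqrt\rho\;\delta'\,\#\mathcal L. \tag{10}$$

For each selected line and each $\delta$-interval of $R_x\cap I_x$, take a $\delta$-disc centered at a point of $\ell_x\cap\Gamma$ above that interval. The discs on one line have bounded overlap. By (9), their dilates satisfy the hypotheses of Lemma 3 at scale $\delta'$, with $A$ absolute and with $c\lambda\rho^{\eta-1}$ in place of $\lambda$.

Before dilation, the discs lie in $\Gamma^+\cap B$, where $\Gamma^+$ is the $\delta$-neighborhood of $\Gamma$ and $B$ is the square of side $10\rho$ centered at $(u_0,z_0)$. Therefore
$$\rho^{-2}|\Gamma^+\cap B|\ge c_\eta\,\delta'^{\,\eta}(\lambda\rho^{\eta-1})^{3/2}\,\delta'\,\#\mathcal L .$$
On inserting this in (10), the powers $\rho^{1/2}$, $\rho^{-2}$ and $\rho^{3/2}$ cancel, leaving
$$\nu(X)\le C_\eta\delta^{-3\eta/2}D\lambda^{-3/2}|\Gamma^+\cap B| .$$
For fixed $\rho$ the squares $B$ have bounded overlap, and $|\Gamma^+|\le9|\Gamma|$. Summing over the $1+\log_2(1/\delta)$ values of $\rho$ proves (8).

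*Step 3: the smoothed density.* For $u\in[1,2]$, let
$$G(u,z)=\delta^{-1}\nu\{x:|x_1+ux_2-z|\le\delta/2\}.$$
Let $\Gamma_0$ be the union of the grid squares in $[1,2]\times\mathbb R$ which meet $\{G>t\}$, and let $\Gamma$ be $\Gamma_0$ thickened vertically by $3\delta$ on each side. At every point of $\Gamma_0$ we have $\nu\{|x_1+ux_2-z|\le3\delta\}>t\delta$. Integrate this over $\Gamma_0$, and use (8) together with $\int_0^\infty\min(1,a\lambda^{-3/2})\,d\lambda=3a^{2/3}$. This gives
$$t|\Gamma_0|\le6\int|R_x|\,d\nu(x)\le C_\eta\big(\delta^{-2\eta}D|\Gamma_0|\big)^{2/3}.$$
Hence $|\{G>t\}|\le C_\eta\delta^{-4\eta}D^2t^{-3}$. As $G\le1/\delta$ and its support has bounded area, $\iint G^3\le C_\eta\delta^{-5\eta}D^2$.

*Step 4: removing the smoothing.* The Fourier transform of $P_u$ is $\hat g_1(\xi)\hat g_2(u\xi)$. That of $P_u-G(u,\cdot)$ has an extra factor whose square is at most $C\delta|\xi|$. By Plancherel's theorem,
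$$\iint|P_u-G|^2\le C\delta\int|\hat g_1(\xi)|^2\int_1^2|\hat g_2(u\xi)|^2|\xi|\,du\,d\xi\le C\delta L^2 .$$
Also $|P_u-G|\le L$, so $\iint|P_u-G|^3\le C\delta L^3$. Take $\delta$ within a factor 2 of $L^{-3}$ and $\eta=\min(\varepsilon,1)/15$. ∎

**Lemma 5** *For an $(L,D)$-pair supported in $[-L,L]$, let $\tilde p_\theta$ be the density of the image of $\nu$ under $x\mapsto x_1\cos\theta+x_2\sin\theta$. Then*
$$\int_0^\pi\!\!\int\tilde p_\theta(z)^3\,dz\,|\sin2\theta|\,d\theta\le C_\varepsilon L^\varepsilon D^2 .$$

*Proof.* By reflecting and exchanging the coordinates, it suffices to bound $\int_0^1\int P_u^3\,dz\,u\,du$. The range $u\le1/L$ contributes at most 1, because $\int P_u^3\le L^2$.

Cover the rest by $O(\log L)$ intervals $[\beta,2\beta]$ with $1/(2L)\le\beta\le1/2$. The map $x\mapsto(x_1/L,\beta x_2/L)$ produces a $(2L^3,DL/\beta)$-pair supported in $[-1,1]$. Its projected densities are $LP_{\beta v}(Lz)$. Lemma 4 gives
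$$\beta^2\int_1^2\!\!\int P_{\beta v}^3\,dz\,dv\le C_\varepsilon L^{3\varepsilon}D^2 .$$
Sum over $\beta$ and rename $\varepsilon$. ∎

General sources need not form an $(L,D)$-pair. Even when they do, $D$ may be governed by a small part of the distribution and be unrelated to the entropy. We therefore split the distribution according to its local masses, in the spirit of the usual uniformization arguments (see [7, 14]). We then compare the average of $\log D$ with the *largest* output entropy.

**Theorem 3** *For $K=2$ and every $\varepsilon>0$,*
$$\int_0^\pi e^{2\Delta(\theta)}|\sin2\theta|\,d\theta\le C_\varepsilon e^{\varepsilon\mathcal J}.$$

*Proof. Labels.* Fix an integer $m\ge1$, and write $\mu_i(y,r)={\rm P}(|S_i-y|\le r)$. For $x\in\mathbb R^2$, let $a$ be the least positive integer such that $L=2^a$ bounds $|x_i|$ and $f_i(x_i)$ for $i=1,2$. For $0\le k\le2m$, put
$$r_k=L^{-k/m},\qquad n_{ik}=\min\{2a,\ \lfloor-\log_2\mu_i(x_i,r_k)\rfloor\}.$$
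The label of $x$ is $(a,(n_{ik}))$. Let $\Lambda$ be the label of $\mathbf S$.

Since $f_i\le Mf_i$ almost everywhere, (4) gives ${\rm E}a\le C(1+\mathcal J)$. Also $h(a)\le1+\log{\rm E}a$, and for given $a$ there are at most $(2a+1)^{4m+2}$ labels. Thus
$${\rm E}\log L\le C(1+\mathcal J),\qquad h(\Lambda)\le C_m\log(2+\mathcal J). \tag{11}$$

*The pair attached to a label.* For a label $\gamma$, let $g_i$ be the restriction of $f_i$ to
$$\{y:\ |y|\le L,\ f_i(y)\le L,\ \mu_i(y,r_k)\le2^{-n_{ik}}\text{ for all }k\}.$$
The product of these two sets contains all points labeled $\gamma$. An interval of length $r_k$ meeting the $i$-th set has probability at most $2^{-n_{ik}}$, so $Q_i(r_k)\le2^{-n_{ik}}$. Hence $(g_1,g_2)$ is an $(L,D_\gamma)$-pair with
$$D_\gamma=L^{1/m}\max\Big\{1,\ \max_k2^{-n_{1k}-n_{2k}}/r_k\Big\}.$$
Indeed, for $L^{-2}\le r\le1$ this follows by rounding $r$ up to some $r_k$. For other $r$ we have $Q_1(r)Q_2(r)\le\min(1,L^2r^2)\le r$.

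*Comparison with an arbitrary angle $\theta_0$.* Let $x$ have label $\gamma$, and put $z=x_1\cos\theta_0+x_2\sin\theta_0$. If $n_{1k}$ or $n_{2k}$ equals $2a$, then $2^{-n_{1k}-n_{2k}}\le r_k$. Otherwise, by independence,
$$2^{-n_{1k}-n_{2k}}\le4\mu_1(x_1,r_k)\mu_2(x_2,r_k)\le4{\rm P}(|Z_{\theta_0}-z|\le2r_k)\le16\,r_kMp_{\theta_0}(z).$$
Therefore $D_\Lambda\le16L^{1/m}[1+Mp_{\theta_0}(Z_{\theta_0})]$. By (4) and (11),
$${\rm E}\log D_\Lambda\le-H(Z_{\theta_0})+C\mathcal J/m+\log(2+\mathcal J)+C. \tag{12}$$

*Recombination.* Let $\pi_\gamma={\rm P}(\Lambda=\gamma)>0$. Given $\Lambda=\gamma$, the density of $Z_\theta$ is at most $\tilde p_\theta/\pi_\gamma$, where $\tilde p_\theta$ comes from the pair attached to $\gamma$. Jensen's inequality gives $e^{-2H}\le\int p^3$ for a density $p$ of entropy $H$. So Lemma 5 yields
$$\int_0^\pi e^{-2H(Z_\theta|\Lambda=\gamma)}|\sin2\theta|\,d\theta\le C_mL^{1/m}D_\gamma^2\,\pi_\gamma^{-3}.$$
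Now use $H(Z_\theta)\ge H(Z_\theta|\Lambda)$, then (1), then (11) and (12):
$$\begin{aligned}\log\int_0^\pi e^{-2H(Z_\theta)}|\sin2\theta|\,d\theta&\le C_m+\frac{{\rm E}\log L}m+2{\rm E}\log D_\Lambda+3h(\Lambda)\\&\le-2H(Z_{\theta_0})+C\mathcal J/m+C_m\log(2+\mathcal J).\end{aligned}$$
Choose $m$ with $C/m\le\varepsilon/2$. The last two terms are then at most $\varepsilon\mathcal J+C_\varepsilon$. Since $\theta_0$ is arbitrary, the theorem follows. ∎

The result extends to any number of sources by changing one coefficient at a time.

**Corollary 1** *Let $K\ge2$, $\varepsilon>0$, $0<\eta<K^{-1/2}$, and $\Sigma_\eta=\{\mathbf w:\|\mathbf w\|=1,\ \min_i|w_i|\ge\eta\}$. With respect to surface measure,*
$$\int_{\Sigma_\eta}e^{2\Delta(\mathbf w)}d\mathbf w\le C_{K,\eta,\varepsilon}\,e^{\varepsilon\mathcal J},\qquad|\{\mathbf w\in\Sigma_\eta:\Delta(\mathbf w)\ge t\}|\le C_{K,\eta,\varepsilon}\,e^{\varepsilon\mathcal J-2t}.$$

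*Proof.* Take any direction $\mathbf v$. After relabeling and scaling, $v_1=1$ and all $|v_j|\le1$. Parameterize $\Sigma_\eta$, up to sign, by $u_j=w_j/w_1$. The Jacobian is bounded, and $\eta\le|u_j|\le1/\eta$. Put
$$X_j=S_1+\sum_{2\le i\le j}u_iS_i+\sum_{i>j}v_iS_i,$$
so that $X_1=\mathbf v^{\rm T}\mathbf S$ and $X_K$ is proportional to $\mathbf w^{\rm T}\mathbf S$.

Fix $u_2,\dots,u_{j-1}$. Both $X_{j-1}$ and $X_j$ are linear combinations of the independent variables $S_j$ and $X_j-u_jS_j$. The latter has negentropy at most $\mathcal J-J_j$ and variance between 1 and $K/\eta^2$. So the mixing angle of $X_j$ stays away from the axes, and Theorem 3 gives
$$\int_{\eta\le|u_j|\le1/\eta}e^{2[J(X_j)-J(X_{j-1})]}\,du_j\le C_{K,\eta,\varepsilon}\,e^{\varepsilon\mathcal J/K}.$$
Multiply these integrands, integrate in the order $u_K,\dots,u_2$, and optimize over $\mathbf v$. The second claim is Markov's inequality. ∎

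**The exponent 2 is optimal.** Let $U_1,U_2$ be independent and uniform on $\{0,N,\dots,(N-1)N\}$, and take as sources the standardized $U_i+V_i$. These are symmetric and identically distributed. Lemma 2 gives three estimates.

- At $\theta=0$, it gives $J_i=\log N+O(1)$.
- At $\tan\theta=1/N$, $W$ is uniform on $N^2$ integers, so $J(Z_\theta)\le C$.
- For $|\tan\theta-1|\le N^{-2}$, $\lfloor W\rfloor$ takes at most $4N$ values, so $J(Z_\theta)\ge\log N-C$.

There is thus a well around $\pi/4$ of width at least $cN^{-2}$ at depth $\log N-C$. It contains a spurious local minimum for large $N$, since Theorem 1 provides angles of depth $O(\log\log N)$ between it and each source. As $e^{\varepsilon\mathcal J}$ is of order $N^{2\varepsilon}$, no exponent above 2 is possible in Theorem 3. The same holds in Corollary 1: adjoin $K-2$ bimodal sources with the same mode width, whose mode indices add at most $K\log2$ to the entropy.

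**True minima can be wider.** Let $S_1$ be the symmetric bimodal source of [1] with mode width $\sigma$, and let $S_2$ be normal. Then $\mathcal J\le\log(1/\sigma)$ and
$$H(Z_\theta)\le\log2+\tfrac12\log[2\pi e(\sigma^2+\theta^2)].$$
So $\Delta\ge\log(1/\sigma)-C$ for $|\theta|\le\sigma$, which is a well of width $ce^{-t}$ at depth $t$. A weight vanishing at the sources is therefore necessary in Theorem 3. Rotating this pair by $\pi/4$ shows that no exponent above 1 is possible for sources which are merely uncorrelated.

## 4. CONCLUSION

The plateau with thin wells found in [1] has a counterpart for all independent sources of finite variance and finite negentropy. With two sources, the mean entropy is within $\log(1+\min_iJ_i)+C$ of the supremum, and barriers of that height occur. Away from the sources, the wells have total width at most $e^{-2t}$ at depth $t$, up to a factor subexponential in the negentropy. The same bound holds for any number of sources among mixtures with no small coefficient.

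Theorem 2 shows that this factor cannot be replaced by a constant, but we have not determined its exact order. We also do not know whether the variance of $H(Z_\theta)$ over $\theta$ is bounded by an absolute constant.
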